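# The sampling threshold of nonlinear matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $n\times s$ matrix, possibly of full rank, from Gaussian linear measurements, when its $N\times s$ matrix of monomial features of degree $d$ has rank $r$. A heuristic count of degrees of freedom suggests that recovery becomes possible at the undersampling ratio $(r/N)^{1/d}$. We prove that this is the exact threshold and that it is attained in polynomial time, for fixed $d$, large $n$ and $s$ at least polynomial in $n$. The rank of the features is the only structural assumption. The variety that contains the columns is unknown, and it may be singular, reducible or arbitrarily ill conditioned. Without noise, the error is exponentially small in a power of $s$. With noise, it matches the minimax error up to an arbitrarily small shift of the threshold. The main step is a denoising theorem: points on an unknown variety of dimension $k$ and bounded degree can be denoised as accurately as points on a known linear subspace of dimension $k+\varepsilon n$, at every noise level.

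**Keywords:** nonlinear matrix recovery, algebraic varieties, phase transition, minimax denoising.

## 1 Introduction

An $n\times s$ matrix of rank $k$ can be recovered in polynomial time from $O(k(n+s))$ Gaussian measurements, whatever its singular values and singular vectors [5, 21]. Nonlinear matrix recovery pursues the same goal when the columns lie on a curved or reducible set, in which case the matrix usually has full rank. Several algorithms perform well on such problems in experiments [10, 15, 20], but to our knowledge no comparable recovery theorem is available. This paper proves one, with the sharp constant.

**Problem description.** The unknown matrix $M\in\mathbb R^{n\times s}$ has columns $m_1,\dots,m_s$. We observe
$$b_i=\langle A_i,M\rangle+\nu g_i,\qquad i=1,\dots,m, \tag{1.1}$$
where the entries of the known matrices $A_i$ and the unknown scalars $g_i$ are independent standard Gaussians, and $\nu\ge0$. The *undersampling ratio* is $\delta=m/(ns)$. Column $j$ of the *feature matrix* $\Phi_d(M)$ lists the monomials of degree at most $d$ in the entries of $m_j$. This matrix has $N=N(n,d)=\binom{n+d}{d}$ rows, and we assume that its rank is at most $r<N$.

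**Problem formulation.** Goyens, Cartis and Eftekhari [15] minimize the residual $\|\Phi_d(X)-\mathrm P_{\mathcal U}\Phi_d(X)\|_{\mathrm F}^2$ over matrices $X$ that fit the measurements and subspaces $\mathcal U$ of dimension $r$. They prove convergence to critical points and observe phase transitions numerically. They leave open when $M$ itself can be recovered.

Ongie, Willett, Nowak and Balzano [20] proposed a rule of thumb. Observing a fraction $\delta$ of a column reveals a fraction $\delta^d$ of its features, and this should exceed $r/N$. For wide matrices, the predicted threshold is therefore
$$\delta_*=(r/N)^{1/d}. \tag{1.2}$$
Under (1.1), each measurement mixes all the columns, so the measurements are not linear functions of a single feature vector and no feature is observed directly. We ask whether (1.2) is nevertheless the true threshold, and whether an efficient algorithm reaches it.

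**Related work.** A similar parameter count appears in [10]. Ongie et al. [19] point out that these counts are not rigorous. For generic unions of subspaces under entry sampling, they prove identifiability at the predicted order, given enough columns to repeat every sampling pattern. Unions of subspaces are also treated in [9], under incoherence and separation assumptions.

Denoising on an unknown variety is approached by Riemannian optimization in [14]. González-Sanz et al. [13] estimate the equations of a fixed algebraic set from a debiased moment matrix, and obtain asymptotic rates for the set near its regular points. Manifold fitting [11] needs a bound on the reach and a sample size exponential in the intrinsic dimension. None of these results is uniform over the matrices with a given feature rank.

We borrow several ideas. Section 4 combines moment debiasing [13] with Forster's reweighting [12], applied repeatedly as in [7]. Section 5 is a quantitative form of Noether normalization and Weierstrass division. Section 6 is inspired by deflation at singular zeros [18] and by the Kleitman–Winston algorithm [17], and the appendix uses the sum-of-squares method [1]. The principle that denoising risk determines a sensing threshold comes from approximate message passing [3, 8], and we do not claim it as new. The theorems of [3] are asymptotic and require Lipschitz denoisers, so Section 7 proves the version we need by the conditioning technique of [2, 4].

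**Contribution and outline of the paper.** Section 2 reduces the rank assumption to a property of linear projections of the columns. Section 3 states the results. The ratio (1.2) is the threshold, it is attained in polynomial time, and the error under noise is asymptotically minimax.

Sections 4 to 6 construct the denoiser, which is the main contribution. Section 4 learns an equation near each column of a low-dimensional projection, with an error that involves no condition number. Section 5 assembles these equations into a small feature subspace for each column. Section 6 uses this subspace to remove the noise in all but $k+\varepsilon n$ directions, including at singular points. Section 7 turns the denoiser into a recovery algorithm.

**Notations.** We fix $d\ge1$ and $0<\varepsilon\le1/10$. The constants $C,c$, and those hidden in $O(\cdot)$, depend only on $d$ and $\varepsilon$. We always assume $n\ge n_0(d,\varepsilon)$, and $o(1)$ tends to zero as $n\to\infty$, uniformly in the other data. The Euclidean norm is $|\cdot|$, and $\mathrm P_L$, $\mathrm P_L^\perp$ are the orthogonal projections onto $L$ and $L^\perp$. Algorithms use exact real arithmetic, spectral decompositions and Gaussian sampling. If a step is undefined, the output is arbitrary.

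## 2 The feature map

Let $\mathcal P_d^\ell$ be the space of real polynomials of degree at most $d$ in $\ell$ variables. We use only the following property of $M$, which is inherited by every subset of its columns.

**A1.** *The integer $k$ satisfies $0\le k<n$, and for every $B\in\mathbb R^{(k+1)\times n}$ some nonzero element of $\mathcal P_d^{k+1}$ vanishes at $Bm_1,\dots,Bm_s$.*

**Case study 2.1 (Low-rank features).** Suppose that $\operatorname{rank}\Phi_d(M)\le r<N$, and let $k$ be the largest integer with $N(k,d)\le r$. The $N(k+1,d)>r$ rows of $\Phi_d(BM)$ are combinations of the rows of $\Phi_d(M)$. They are therefore dependent, and A1 holds. From $N(k,d)/N=\prod_{i=1}^d\frac{k+i}{n+i}$ we obtain
$$\frac kn\le\Big(\frac rN\Big)^{1/d}\le\frac{k+d+1}{n}. \tag{2.1}$$

**Case study 2.2 (Algebraic varieties).** Suppose that the columns lie on a complex affine variety whose components have dimension at most $k<n$ and degrees summing to at most $d$. Taking the closure of a linear image increases neither dimension nor degree, and a proper subvariety of degree $e$ lies on a hypersurface of degree at most $e$ [16]. The real or the imaginary part of its equation gives A1.

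**Case study 2.3 (Union of subspaces).** For $K$ affine subspaces of dimension $\tilde r$, we have $\operatorname{rank}\Phi_d(M)\le KN(\tilde r,d)$ [20]. Thus A1 holds with $k=\lfloor K^{1/d}(\tilde r+d)\rfloor$, if this is less than $n$. When $K\le d$, it holds with $k=\tilde r$.

We give polynomials the rotation-invariant Euclidean norm $\|p\|^2=\sum_\alpha\alpha!\,p_\alpha^2$. If $p(y)=\langle F,y^{\otimes e}\rangle$ with $F$ symmetric, then $\|p\|^2=e!\|F\|_{\mathrm F}^2$. On $\mathcal P_d^\ell$, differentiation along a vector $a$ is nilpotent and has norm at most $\sqrt d\,|a|$. Translation by $a$ therefore has determinant one, and
$$|p(a)|\le\|p(a+\cdot)\|\le C(1+|a|)^d\|p\|. \tag{2.2}$$

The Carbery–Wright inequality [6] states that
$$\mathbb P\big(|q(g)|< t(\mathbb E\,q(g)^2)^{1/2}\big)\le Ct^{1/d}$$
for $q\in\mathcal P_d^\ell$ and a standard Gaussian vector $g$. If $q$ is homogeneous, its Hermite expansion gives $\mathbb E\,q(g)^2\ge\|q\|^2$. For $\ell\le n$ we also have $|g|\le n$ with overwhelming probability. Hence, for homogeneous $q$ and $\theta$ uniform on the unit sphere,
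$$\mathbb P\big(|q(\theta)|<n^{-a_0}\|q\|\big)\le Cn^{-d-3},\qquad a_0=d(d+4). \tag{2.3}$$

A *copy* of a vector $x$ with *precision* $\tau$, or variance $1/\tau$, is a sample of $\mathcal N(x,\mathrm I/\tau)$. One copy $z$ of precision one yields independent copies with any precisions $\tau_1,\dots,\tau_q$ that sum to one. To see this, take an orthogonal matrix $O$ with first column $(\sqrt{\tau_i})_i$, draw standard Gaussian vectors $g_2,\dots,g_q$, and set $z_i=z+\tau_i^{-1/2}\sum_{j\ge2}O_{ij}g_j$. All copies below are independent.

## 3 The sampling threshold

Define the effective dimension
$$w=\min\big\{k+\varepsilon n,\ C_1(k+1)^{1-\varepsilon}n^{\varepsilon}\big\}. \tag{3.1}$$
The next two theorems hold for sufficiently large constants $C_1,C_2$ that depend only on $d$ and $\varepsilon$. Their algorithms are randomized and are given $d,k,\varepsilon$.

**Theorem 3.1 (Denoising).** *Let $M$ satisfy A1, with $s\ge n^{C_2}$. Let $\sigma>0$ and $Z=M+\sigma G$, where $G$ is standard Gaussian. There is an algorithm $\mathcal D$, with running time polynomial in $s$ and $\log(2+\|Z\|_{\mathrm F}/\sigma)$, such that*
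$$\|\mathcal D(Z,\sigma)-M\|_{\mathrm F}^2\le ws\sigma^2$$
*with probability at least $1-\exp(-s^{4/5})$.*

**Theorem 3.2 (Recovery).** *Let $M$ satisfy A1, with $s\ge n^{C_2}$, and let $m\ge(1+\varepsilon)ws$. From the measurements (1.1), and without knowing $\nu$, an algorithm with running time polynomial in $m$ returns $X$ such that*
$$\|X-M\|_{\mathrm F}^2\le\frac{ws}{m-ws}\,\nu^2+\exp(-s^{1/6})\big(\|M\|_{\mathrm F}^2+\nu^2\big)$$
*with probability at least $1-\exp(-s^{1/6})$.*

The matching lower bounds are classical, because they already hold for a known linear subspace. Let $\mathcal L$ be the set of matrices whose last $n-k$ rows vanish. Its elements satisfy $\operatorname{rank}\Phi_d(M)\le N(k,d)$.

**Proposition 3.3 (Lower bounds).** *Let $k\ge1$ and let $X$ be any estimator.*

1. *If $m\le(1-\varepsilon)ks$ and $\nu=0$, then for some nonzero $M\in\mathcal L$ we have $\|X-M\|_{\mathrm F}^2\ge\frac\varepsilon4\|M\|_{\mathrm F}^2$ with probability at least $1-2e^{-cks}$.*
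2. *If $m\ge ks$, then $\sup_{M\in\mathcal L}\mathbb P(\|X-M\|_{\mathrm F}^2>t)\ge\mathbb P(\nu^2\chi^2_{ks}/\chi^2_{m-ks+1}>t)$ for all $t$, where the chi-square variables are independent. For denoising, the same bound holds with $\sigma^2\chi^2_{ks}$ on the right.*

*Proof.* For the first claim, draw $M$ as a standard Gaussian in $\mathcal L$. Given the data, its component in the kernel of the measurements is a standard Gaussian of dimension at least $\varepsilon ks$. Among balls of a given radius, the centred one has the largest Gaussian measure (Anderson's inequality). Hence $\|X-M\|_{\mathrm F}^2\ge\varepsilon ks/2$ and $\|M\|_{\mathrm F}^2\le2ks$ with the stated probability, and some fixed $M$ attains this average.

For the second claim, apply Anderson's inequality to the posterior under a Gaussian prior on $\mathcal L$ whose variance tends to infinity. The centred posterior converges to the law of the least-squares error, whose squared norm has the stated distribution. ∎

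These two random variables concentrate at $\nu^2ks/(m-ks)$ and $ks\sigma^2$. So $w$ cannot be replaced by a fixed fraction of $k$ in either theorem. Combining Theorem 3.2 and Proposition 3.3 with (2.1) answers the question of the introduction.

**Corollary 3.4 (Sharp threshold).** *Let $\nu=0$, $1\le r<N$ and $s\ge n^{C_2}$.*

1. *If $\delta\ge(r/N)^{1/d}+3\varepsilon$, every $M$ with $\operatorname{rank}\Phi_d(M)\le r$ is recovered in polynomial time, with probability $1-o(1)$, to relative squared error $\exp(-s^{1/6})$.*
2. *If $\delta\le(r/N)^{1/d}-3\varepsilon$, every estimator has relative squared error at least $\varepsilon/4$ on some such $M$, with probability $1-o(1)$.*

By Case study 2.2, the threshold for varieties of dimension $k$ and bounded degree is $k/n$. The second term of (3.1) covers small dimensions. For example, consider any union of polynomially many subspaces of dimension $\tilde r\ge1$. Taking $d$ large in Case study 2.3 shows that $O(\tilde r\,n^{2\varepsilon})$ measurements per column suffice.

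## 4 Learning a local equation at every column

Let $x_1,\dots,x_s\in\mathbb R^\ell$ be zeros of an unknown nonzero $p_*\in\mathcal P_d^\ell$. We are given fixed centres $c_j$, and we write $h_j=x_j-c_j$. For each $j$, we want a polynomial $q_j$ of unit norm such that $q_j(h_j)$ is small.

A single estimate of $p_*$ is not enough, since its Taylor coefficients may be far smaller at some centres than at others. We therefore reweight the points. Put $N_0=N(\ell,d)$ and $S_jp=p(c_j+\cdot)$.

**Lemma 4.1 (Balancing).** *For any nonempty $\Omega\subset\{1,\dots,s\}$, one can compute weights $\omega_j>0$ such that the operators*
$$W_j=\omega_j^{1/2}S_jH^{-1/2},\qquad H=\sum_{j\in\Omega}\omega_jS_j^\top S_j,$$
*satisfy $\sum_{j\in\Omega}W_j^\top W_j=\mathrm I$ and $\|W_j\|_{\mathrm F}^2\le2N_0/|\Omega|$. This takes $O(|\Omega|\log(2+\max_j|c_j|))$ updates.*

*Proof.* The identity holds for any weights. Start from $\omega_j=1$. While some $j$ violates the bound, multiply $\omega_j$ by $3/4$. Consider
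$$\Psi=\log\det(H/|\Omega|)-\frac{N_0}{|\Omega|}\sum_{j\in\Omega}\log\omega_j .$$
Concavity of $\log\det$ and $\det S_j=1$ give $\Psi\ge0$. An update changes the first term by
$$\log\det(\mathrm I-W_j^\top W_j/4)\le-\frac{N_0}{2|\Omega|}.$$
Hence $\Psi$ decreases by at least $(\frac12-\log\frac43)N_0/|\Omega|\ge N_0/(5|\Omega|)$. By (2.2), its initial value is at most $CN_0\log(2+\max_j|c_j|)$. ∎

Define $\varphi_j\in\mathcal P_d^\ell$ by $\langle\varphi_j,p\rangle=p(h_j)$. Given a copy $z$ of $h_j$ with variance $v\ge1$, define $\hat\varphi_j$ by $\langle\hat\varphi_j,p\rangle=(e^{-v\Delta/2}p)(z)$, where $\Delta$ is the Laplacian. Averaging over the noise applies $e^{v\Delta/2}$. With (2.2) and $\|\Delta\|\le d\ell$, this gives
$$\mathbb E\hat\varphi_j=\varphi_j,\qquad\mathbb E\|\hat\varphi_j\|^2\le C(v\ell)^{3d}(1+|h_j|)^{2d}. \tag{4.1}$$

**Algorithm 1 (Local equations).** *Given:* the centres, and $2K$ copies of each $x_j$ with variance $v$, where $K=\lfloor4N_0\log s\rfloor+1$. Start with $\Omega=\{1,\dots,s\}$ and repeat until $\Omega$ is empty.

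1. Compute the operators $W_j$ of Lemma 4.1.
2. From two unused copies of each point, form $\hat\varphi_j$ and $\hat\varphi_j'$. Let $\hat\Sigma$ be the symmetric part of $\sum_{j\in\Omega}W_j^\top\hat\varphi_j\hat\varphi_j'^\top W_j$.
3. Let $f$ be a unit eigenvector for the smallest eigenvalue of $\hat\Sigma$.
4. For each $j\in\Omega$ with $\|W_jf\|^2\ge1/(2|\Omega|)$, output $q_j=W_jf/\|W_jf\|$. Then remove these indices from $\Omega$.

**Lemma 4.2.** *Algorithm 1 stops within $K$ rounds, and*
$$\mathbb E\sum_{j=1}^sq_j(h_j)^2\le CKN_0(v\ell)^{3d}\Big(\sum_{j=1}^s(1+|h_j|)^{4d}\Big)^{1/2}.$$

*Proof.* In any round, the numbers $\|W_jf\|^2$ sum to one and are at most $2N_0/|\Omega|$. Those selected in step 4 sum to at least $1/2$. Thus at least $|\Omega|/(4N_0)$ indices are removed, and $K$ rounds suffice.

Condition on the earlier rounds and let $\Sigma=\sum_{j\in\Omega}W_j^\top\varphi_j\varphi_j^\top W_j$. This operator annihilates $H^{1/2}p_*$, because $\langle\varphi_j,S_jp_*\rangle=p_*(x_j)=0$. The choice of $f$ therefore gives $\langle f,\Sigma f\rangle\le2\|\hat\Sigma-\Sigma\|_{\mathrm F}$. It follows that
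$$\sum_{j\text{ removed}}q_j(h_j)^2\le2|\Omega|\,\langle f,\Sigma f\rangle\le4|\Omega|\,\|\hat\Sigma-\Sigma\|_{\mathrm F}.$$
The summands of $\hat\Sigma-\Sigma$ are independent and centred, so
$$\mathbb E\|\hat\Sigma-\Sigma\|_{\mathrm F}^2\le\Big(\frac{2N_0}{|\Omega|}\Big)^2\sum_{j\in\Omega}\big(\mathbb E\|\hat\varphi_j\|^2\big)^2 .$$
Insert (4.1) and sum over the rounds. ∎

The bound depends on the points only through their distances to the centres. This is why no condition number appears in our results.

## 5 From local equations to a feature subspace

Choose an integer $D\ge d/\varepsilon$ such that $(2D/\varepsilon)^d(1-\varepsilon/4)^{D-d}\le1/2$, and put
$$r_D=\frac{(2Dn)^d(k+D)^{D-d}}{D!}.$$
We have $n\le(k+\varepsilon n)/\varepsilon$ and $k+D\le(1-\varepsilon/4)(k+\varepsilon n)$. Therefore
$$r_D\le\frac{(k+\varepsilon n)^D}{2\,D!},\qquad r_D^{1/D}\le C(k+1)^{1-\varepsilon}n^\varepsilon. \tag{5.1}$$

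For each column, we construct a subspace $J\subset\mathcal P_D^n$ of codimension at most $r_D$ whose elements nearly vanish there. Its orthogonal complement is a local version of the subspace $\mathcal U$ of [15].

Split the coordinates as $(u,y)\in\mathbb R^k\times\mathbb R^{n-k}$. Let $\theta_1,\dots,\theta_{n_1}$ be unit vectors in $\mathbb R^{n-k}$, where $n_1=n^{d+1}$. For each $i$, let $p_i(u,t)\in\mathcal P_d^{k+1}$ have unit norm. Write $p_{i,e}$ for its homogeneous part of degree $e$, and $\kappa_{i,e}$ for its coefficient of $t^e$.

**Lemma 5.1 (Stable division).** *There is a constant $C_3$ with the following property. Suppose that*

* *(a) for each form $q$ of degree $d$ on $\mathbb R^{n-k}$, more than $n_1/2$ indices satisfy $|q(\theta_i)|\ge n^{-a_0}\|q\|$;*
* *(b) $|\kappa_{i,e}|\ge n^{-a_0}\|p_{i,e}\|$ for all $i$ and $e$;*
* *(c) $h=(h_u,h_y)$ satisfies $|h|\le n$ and $|p_i(h_u,\langle\theta_i,h_y\rangle)|\le\eta:=n^{-C_3}$ for all $i$.*

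*Then, without knowing $h$, one can compute a subspace $J\subset\mathcal P_D^n$ such that*
$$\operatorname{codim}J\le r_D,\qquad|p(h)|\le n^{-3D}\|p\|\quad\text{for all }p\in J. \tag{5.2}$$

*Proof.* **Choice of a scale.** Put $\Gamma=n^{2a_0+3d+2}$ and consider the candidates
$$\rho=n^{5D}(n\Gamma)^{D+1}\Gamma^{2j},\qquad1\le j\le d(d+1).$$
Call $\rho$ *good for* $i$ if the largest of the numbers $|\kappa_{i,e}|\rho^e$, $0\le e\le d$, is at least $\Gamma$ times each of the others. For a fixed pair of degrees, the ratio of the two numbers lies in $(1/\Gamma,\Gamma)$ for at most one candidate. There are $d(d+1)/2$ pairs, so at least half of the candidates are good for each $i$. Fix a candidate $\rho$ that is good for a set $I$ of at least $n_1/2$ indices.

For $f=\sum f_{\beta\alpha}u^\beta y^\alpha$, define the submultiplicative norm
$$\|f\|_*=\sum|f_{\beta\alpha}|(\rho/\Gamma)^{|\beta|}\rho^{|\alpha|}.$$

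**Nearly monic equations.** Let $i\in I$, let $e$ be its dominant degree, and put
$$t_i=\langle\theta_i,y\rangle,\qquad f_i=t_i^{d-e}\,p_i(u,t_i)/\kappa_{i,e}.$$
Note that $\|t_i\|_*\le\sqrt n\,\rho$. Every term of $p_i$ other than $\kappa_{i,e}t^e$ contributes at most $n^{a_0+d}\rho^d/\Gamma$ to $\|f_i-t_i^d\|_*$. For a pure power of $t$, the factor $1/\Gamma$ comes from dominance. For a term of degree $e'$ that involves $u$, it comes from the weight of $u$, while (b) bounds the coefficient by $n^{a_0}|\kappa_{i,e'}|\le n^{a_0}|\kappa_{i,e}|\rho^{e-e'}$.

There are at most $n^{d+1}$ terms. Also, (b) and $\|p_i\|=1$ imply $|\kappa_{i,e}|\rho^e\ge n^{-a_0-1}$. Together with (c), this gives
$$\|f_i-t_i^d\|_*\le n^{-a_0-d-1}\rho^d,\qquad|f_i(h)|\le n^{a_0+1}\eta\rho^d. \tag{5.3}$$

Fix $\alpha$ with $|\alpha|=d$. For any linear functional $\Lambda$ on forms of degree $d$, apply (a) to $q(\theta)=\Lambda(\langle\theta,y\rangle^d)$. We find
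$$|\Lambda(y^\alpha)|\le\|q\|\le n^{a_0}\max_{i\in I}|\Lambda(t_i^d)|.$$
By duality, $y^\alpha=\sum_{i\in I}\lambda_it_i^d$ has a solution with $\sum|\lambda_i|\le n^{a_0}$. The solution of least Euclidean norm then satisfies $\sum|\lambda_i|\le n^{a_0+d}$. With this solution, $f_\alpha=\sum_i\lambda_if_i$ obeys
$$\|f_\alpha-y^\alpha\|_*\le\tfrac12\rho^d,\qquad|f_\alpha(h)|\le\Gamma\eta\rho^d. \tag{5.4}$$

**Multiplication and truncation.** For each monomial $\mu$ of total degree at most $D$ and degree at least $d$ in $y$, choose a factorization $\mu=y^\alpha\mu'$ with $|\alpha|=d$. Let $g_\mu$ be $f_\alpha\mu'$ with all terms of degree above $D$ deleted, and let $J$ be the span of the $g_\mu$.

A monomial $\mu''$ of degree $e$ satisfies $|\mu''(h)|\le(n\Gamma/\rho)^e\|\mu''\|_*$. Applying this to $\mu'$ and to the deleted terms, we deduce from (5.4) that
$$\|g_\mu-\mu\|_*\le\tfrac12\|\mu\|_*,\qquad|g_\mu(h)|\le\big(\Gamma\eta+(n\Gamma/\rho)^{D+1}\big)\|\mu\|_* .$$
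For $p=\sum\lambda_\mu g_\mu$, the first inequality yields
$$\sum_\mu|\lambda_\mu|\,\|\mu\|_*\le2\|p\|_*\le2n^D\rho^D\|p\| .$$
Thus the $g_\mu$ are linearly independent, and
$$|p(h)|\le2n^D\big(\Gamma\eta\rho^D+n^{-5D}\big)\|p\|\le n^{-3D}\|p\|$$
once $C_3$ is large enough. Finally, the codimension of $J$ is the number of monomials in $\mathcal P_D^n$ of degree less than $d$ in $y$. This is at most $\sum_{i<d}n^i(k+D)^{D-i}/(D-i)!\le r_D$. ∎

**Proposition 5.2.** *There is a constant $C_4$ such that the following holds whenever $M$ satisfies A1 and $s\ge n^{C_4}$. From copies of $M$ of total precision $2\varepsilon$, one can compute centres $c_j$ and subspaces $J_j$. Let $h_j=m_j-c_j$, and let $\mathcal E_j$ be the event that $|h_j|^2\le2n/\varepsilon$ and that $(h_j,J_j)$ satisfies (5.2). Then $\sum_j\mathbb P(\mathcal E_j^c)\le s/n$.*

*Proof.* Take a copy of precision $\varepsilon$ as the centres. The bound on $|h_j|$ fails with probability at most $e^{-cn}$.

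Draw the $\theta_i$ uniformly, and draw Haar matrices $O\in\mathrm O(n)$ and $O_i\in\mathrm O(k+1)$, all independently. Put $F_i(u,y)=(u,\langle\theta_i,y\rangle)$ and $B_i=O_iF_iO$. By A1, Algorithm 1 applies to the points $B_im_j$ with centres $B_ic_j$. For every $i$, we give it the images under $B_i$ of the same $2K$ copies of $M$, each of variance $2K/\varepsilon$. Call its outputs $q_{ij}$.

For column $j$, apply Lemma 5.1 with $p_i=q_{ij}\circ O_i$ and $h=Oh_j$, and rotate the resulting subspace back. It remains to check the three hypotheses.

(a) Each set $\{\theta:|q(\theta)|<n^{-a_0}\|q\|\}$ has probability at most $1/8$, by (2.3). These sets are intersections of two half-spaces in feature space, so they form a class of VC dimension $O(n^d)$. The Vapnik–Chervonenkis inequality bounds the probability that (a) fails by $\exp(O(n^d\log n)-cn^{d+1})$.

(b) Given $O_i$, the matrix $B_i$ is uniform among matrices with orthonormal rows. Hence $B_i$ is independent of $O_i$, and so is $q_{ij}$. The coefficient $\kappa_{i,e}$ is the degree-$e$ part of $q_{ij}$ evaluated at the last column of $O_i$. By (2.3) and a union bound, (b) fails with probability $O(n^{-2})$.

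(c) Lemma 4.2 gives $\mathbb E\sum_jq_{ij}(B_ih_j)^2\le(n\log s)^C\sqrt s$. By Markov's inequality, the probability that (c) fails, averaged over $j$, is at most $n_1\eta^{-2}(n\log s)^C/\sqrt s+e^{-cn}$. This is $O(n^{-2})$ when $C_4$ is large. ∎

## 6 A denoising algorithm

### 6.1 Removing the noise in a fraction of the directions

Fix a vector $h$ with $|h|\le R:=\sqrt{2n/\varepsilon}$ and a subspace $J$ satisfying (5.2). Let $L\subset\mathbb R^n$ be any subspace of dimension $\ell>k+\varepsilon n$. Let $\Pi$ be the orthogonal projection of $L^{\otimes D}$ onto
$$\{F\text{ symmetric}:\ \langle F,y^{\otimes D}\rangle\in J\}.$$
The symmetric tensors have dimension at least $\ell^D/D!$, so (5.1) gives $\operatorname{trace}\Pi\ge\ell^D/(2\,D!)$.

For $0\le q\le D$, let $\Pi_q$ be $\ell^{q-D}$ times the partial trace of $\Pi$ over its last $D-q$ factors. Then $0\preceq\Pi_q\preceq\mathrm I$, and the range of $\Pi_q$ consists of symmetric tensors. Put
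$$x=\mathrm P_Lh/R,\qquad\mu_q=\langle x^{\otimes q},\Pi_qx^{\otimes q}\rangle .$$
We have $|x|\le1$, and
$$\mu_0\ge\frac1{2\,D!},\qquad\mu_D=o(1). \tag{6.1}$$

The number $\mu_q$ measures the derivatives of order $D-q$ of our equations at $x$. By (6.1), the derivatives of some order are much smaller than those of the next order. We take a Gauss–Newton step at that order.

For $q\ge1$, define an operator on $L$ by
$$\langle a_1,H_q(a_2,\dots,a_q;a_2',\dots,a_q')\,a_1'\rangle=\langle a_1\otimes\dots\otimes a_q,\ \Pi_q(a_1'\otimes\dots\otimes a_q')\rangle .$$
Write $H_q$ for its value when all the arguments equal $x$. Then
$$0\preceq H_q\preceq\mathrm I,\qquad\operatorname{trace}H_q=\ell\mu_{q-1},\qquad|H_qx|^2\le\langle x,H_qx\rangle=\mu_q. \tag{6.2}$$
Set $\beta_0=1/(8\,D!)$ and $\beta_q=\varepsilon^3\beta_{q-1}^3/8$.

**Algorithm 2 (Deflated Gauss–Newton step).** *Given:* $J$, $L$, and $4D$ copies of $h$ with variance $v$. Apply $\mathrm P_L/R$ to obtain copies of $x$.

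1. For $q=1,\dots,D$, evaluate $H_q(\cdot\,;\cdot)$ at the first $2q-2$ copies. Let $\hat H_q$ be the Frobenius projection of the result onto the symmetric operators with spectrum in $[0,1]$.
2. Choose the largest $q$ with $\operatorname{trace}\hat H_q\ge2\beta_{q-1}\ell$. Let $L'$ be spanned by the eigenvectors of $\hat H_q$ with eigenvalue at least $\beta_{q-1}$.
3. With unused copies $z_1,\dots,z_q,z_2',\dots,z_q'$, compute
$$\bar z=\frac1q\sum_{i=1}^qz_i,\qquad\gamma=\frac1qH_q(z_2',\dots,z_q';z_2,\dots,z_q)\,z_1 .$$
4. Return $L'$ and $\hat h=R\,(\mathrm P_{L'}\bar z-\hat H_q^\dagger\mathrm P_{L'}\gamma)$, where $\dagger$ denotes the pseudoinverse.

**Lemma 6.1.** *Let $v$ be any constant depending only on $d$ and $\varepsilon$. With probability $1-o(1)$,*
$$\dim L'\ge\beta_D\ell,\qquad|\hat h-\mathrm P_{L'}h|^2\le\varepsilon\dim L'.$$

*Proof.* Write each copy as $x+\xi$. The coordinates of $\xi$ have variance $O(1/n)$. We expand the estimators multilinearly.

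Consider a term in step 1 with $i$ noise vectors to the left of $\Pi_q$ and $j$ to the right. Contracting the other arguments with $x$ leaves an $\ell^{i+1}\times\ell^{j+1}$ matrix of operator norm at most one. The expected squared Frobenius norm of the term is therefore $O(n^{-i-j}\ell^{\min(i,j)+1})$. This is $O(1)$ unless $i=j=0$. Projection onto a convex set that contains $H_q$ does not increase the error, so
$$\mathbb E\|\hat H_q-H_q\|_{\mathrm F}^2=O(1)\quad\text{for every }q. \tag{6.3}$$

By (6.2) and (6.3), with probability $1-o(1)$ we have $\operatorname{trace}\hat H_q/\ell=\mu_{q-1}+o(1)$ for all $q$. Since $\mu_0\ge4\beta_0$, the index $q=1$ qualifies in step 2. The chosen index satisfies $\mu_q\le3\beta_q$, by maximality if $q<D$ and by (6.1) if $q=D$. Moreover, $\operatorname{trace}\hat H_q\le\dim L'+\beta_{q-1}\ell$, so
$$\dim L'\ge\beta_{q-1}\ell. \tag{6.4}$$

Now expand $\gamma$ in the same way. A term with $i$ noise vectors on the left and $j$ on the right has expected squared norm $O(n^{-i-j}\ell^{\min(i+1,j)})$. This is $O(1/n)$ unless $i=0$ and $j\le1$. By the symmetry of $\Pi_q$, the terms with $i=0$ and $j\le1$ sum to $H_q(x/q+\bar\xi)$, where $\bar\xi=\bar z-x$. The vector $\bar\xi$ comes from unused copies, so (6.3) gives $\mathbb E|(\hat H_q-H_q)\bar\xi|^2=O(1/n)$. Thus, with probability $1-o(1)$,
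$$\gamma=\hat H_q\bar\xi+H_qx/q+e,\qquad|e|=o(1).$$
The noise $\bar\xi$ cancels in step 4, and we are left with
$$|\hat h-\mathrm P_{L'}h|\le R\,\frac{\sqrt{3\beta_q}+o(1)}{\beta_{q-1}}\le\frac{2R\sqrt{\beta_q}}{\beta_{q-1}} .$$
The square of the last expression is $\varepsilon^2\beta_{q-1}n$. By (6.4) and $\ell\ge\varepsilon n$, it is at most $\varepsilon\dim L'$. ∎

### 6.2 The denoising guarantee

When $k$ is much smaller than $n$, a semidefinite program gives a better bound.

**Lemma 6.2.** *Let $|h|\le n$ and let $(h,J)$ satisfy (5.2). From $J$ and a copy $h+\xi$ of variance $2$, one can compute in polynomial time a vector $\hat h$ such that*
$$\mathbb E\big[|\hat h-h|^2\,\mathbf 1_{|\xi|\le n/2}\big]\le C(1+r_D)^{1/D}.$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.1.* Rescale so that $\sigma=1$. Split the columns into groups of size between $s_0=\lceil n^{C_4}\rceil$ and $2s_0$, and process the groups independently. In each group, apply Proposition 5.2. We give one estimator for each term of (3.1).

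For the first term, fix a column $j$ and condition on an outcome in $\mathcal E_j$. Start from $L=\mathbb R^n$. While $\dim L>k+\varepsilon n$, run Algorithm 2 with unused copies and replace $L$ by $L\cap L'^\perp$. We allow $K_1=\lceil1/(\varepsilon\beta_D)\rceil$ steps and take $v=4DK_1/\varepsilon$, which uses precision $\varepsilon$ in total. This choice is not circular, since $\beta_D$ does not depend on $v$.

By Lemma 6.1, with probability $1-o(1)$ the loop ends within $K_1$ steps. The removed subspaces are mutually orthogonal, so the sum of the vectors $\hat h$ then estimates $\mathrm P_L^\perp h_j$ with squared error at most $\varepsilon n$. We estimate $\mathrm P_Lh_j$ by projecting a last copy, of precision $1-3\varepsilon$, and then add back $c_j$. Given success, the expected squared error is at most
$$\varepsilon n+\frac{k+\varepsilon n}{1-3\varepsilon}\le k+7\varepsilon n .$$
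For the second term, use Lemma 6.2 and (5.1) instead.

In both cases, finish by projecting the estimate onto the ball of radius $2\sqrt n$ around column $j$ of $Z$. Let $g_j$ be column $j$ of $G$. If $|g_j|\le2\sqrt n$, this projection does not increase the error, and the squared error is at most $16n$. Otherwise the error is at most $2|g_j|$, which contributes $o(1)$ to the expectation. Averaged over the columns, the failure events therefore cost $o(n)$ for the first estimator and $O(1)$ for the second.

Run the construction with $\varepsilon/8$ in place of $\varepsilon$, and select the estimator with the smaller bound. For $C_1$ large, the expected total squared error is at most $(w-1)s$.

The squared error in column $j$ never exceeds $2|g_j|^2+8n$. The totals of the groups are thus independent, with subexponential norm $O(ns_0)$. By Bernstein's inequality, their sum exceeds its mean by $s$ with probability at most $\exp(-cs/(n^2s_0))$. This is at most $\exp(-s^{4/5})$ when $s\ge(n^3s_0)^5$.

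All matrices used have size polynomial in $s$, and the logarithm in the running time comes from Lemma 4.1. ∎

## 7 Convergence of the recovery algorithm

We now extract a sequence of denoising problems from one set of measurements. Identify $M$ with a vector of $\mathbb R^p$, where $p=ns$, and put $x=(M,\nu)\in\mathbb R^{p+1}$. Append the noise vector of (1.1) to the sensing matrix as an unobserved last column. The data are then the product of a standard Gaussian matrix with $x$. Let $\pi$ be the projection onto $\mathbb R^p\subset\mathbb R^{p+1}$.

Set $T=\lfloor s^{1/5}\rfloor$ and $\eta=\varepsilon/40$. Reserve $T+1$ batches of $m'=\lfloor\eta m/(T+1)\rfloor$ measurements. Write the remaining $\bar m\ge(1-\eta)m$ measurements as $b=Ax$. The algorithm can apply $A$ to vectors of $\mathbb R^p$, and it can apply $\pi A^\top$.

Let $\mathcal D$ be the denoiser of Theorem 3.1 with parameter $\varepsilon/2$, and let $w_0$ be its effective dimension. If $C_1$ is large enough, then $w_0\le(1-\varepsilon/4)w$.

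**Algorithm 3 (Recovery).** Set $Q_0=\{0\}$. For $t=0,\dots,T$, do the following.

1. Let $(A',b')$ be batch $t$. Let $\hat x_t$ minimize $|A'z-b'|$ over $z\in Q_t$, and put $\hat R_t=|A'\hat x_t-b'|/\sqrt{m'}$. If $\hat R_t\le e^{-T}\hat R_0$, return $\hat x_t$.
2. If $t=0$, set $u_0=b/|b|$ and $\hat\lambda_0=\sqrt{\bar m}/\hat R_0$. Otherwise, let $u_t$ be the normalized component of $-Aq_t$ orthogonal to $u_0,\dots,u_{t-1}$, and set $\hat\lambda_t=\sqrt{\bar m}\,\langle q_t,\hat x_t\rangle/(\hat R_{t-1}\hat R_t)$.
3. Compute
$$o_t=\mathrm P_{Q_t}^\perp\pi A^\top u_t+\hat\lambda_t\hat x_t,\qquad\sigma_t^{-2}=\sum_{i\le t}\hat\lambda_i^2,\qquad Z_t=\sigma_t^2\sum_{i\le t}\hat\lambda_io_i .$$
4. Round $\sigma_t$ up to an integer power $\bar\sigma_t$ of $1+\eta$. With new standard Gaussian vectors $\xi_t',\xi_t''$, set
$$X_t=\mathcal D\Big(Z_t+\sqrt{\bar\sigma_t^2-\sigma_t^2}\,\xi_t'+\bar\sigma_t\sqrt\eta\,\xi_t'',\ \bar\sigma_t\sqrt{1+\eta}\Big).$$
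5. Choose a unit vector $q_{t+1}\in\mathbb R^p$ orthogonal to $Q_t$ such that $X_t\in Q_{t+1}:=Q_t+\mathbb Rq_{t+1}$.

After the last round, return $X_T$.

Let $R_t=|\mathrm P_{Q_t}^\perp x|$ and $\zeta=T/\sqrt m$. Since $m\ge s$, we have $T\zeta=o(1)$.

**Lemma 7.1 (Gaussian representation).** *There are standard Gaussian vectors $\xi_t\in\mathbb R^p$, each independent of everything before step 2 of round $t$, such that the following holds with probability at least $1-CTe^{-T}$. In each round,*
$$|\hat R_t-R_t|+|\hat x_t-\mathrm P_{Q_t}x|\le C\zeta R_t. \tag{7.1}$$
*In each round that continues past step 1,*
$$|o_t-\hat\lambda_tM-\xi_t|\le CT,\qquad\sigma_t^2=(1+o(1))R_t^2/\bar m. \tag{7.2}$$

*Proof.* Batch $t$ is independent of $V_t=Q_t+\mathbb Rx$, which has dimension at most $T+1$. With probability at least $1-2e^{-T}$, the Gram matrix of $A'/\sqrt{m'}$ on $V_t$ is within $C\sqrt{T/m'}=O(\zeta)$ of the identity. The normal equations give (7.1). If $R_t=0$ the algorithm returns, so we may assume that $R_t>0$.

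Put $e_t=\mathrm P_{Q_t}^\perp x/R_t$. For $t\ge1$, write
$$e_{t-1}=\cos\alpha_t\,q_t+\sin\alpha_t\,e_t,\qquad f_t=\cos\alpha_t\,e_t-\sin\alpha_t\,q_t,$$
where $\sin\alpha_t=R_t/R_{t-1}$ and $\cos\alpha_t=\langle q_t,x\rangle/R_{t-1}$. The unit vector $f_t$ spans $V_t\cap V_{t-1}^\perp$. For $t=0$, set $f_0=e_0$, $\alpha_0=0$ and $V_{-1}=\{0\}$.

Let $U_t=AV_t$ and $g_t=\mathrm P^\perp_{U_{t-1}}Af_t$. Since $Ae_{t-1}\in U_{t-1}$,
$$\mathrm P^\perp_{U_{t-1}}Aq_t=-\sin\alpha_t\,g_t\quad(t\ge1),\qquad\mathrm P^\perp_{U_{t-1}}Ae_t=\cos\alpha_t\,g_t\quad(t\ge0).$$
By induction, $u_t=g_t/|g_t|$ and $U_t=\operatorname{span}(u_0,\dots,u_t)$.

Before step 2 of round $t$, the history depends on $A$ only through $A$ on $V_{t-1}$ and $A^\top$ on $U_{t-1}$. Suppose inductively that, given this history, the block $\mathrm P^\perp_{U_{t-1}}A\,\mathrm P^\perp_{V_{t-1}}$ is standard Gaussian. The history determines $f_t$, so $g_t$ is a standard Gaussian in dimension $\bar m-t$. Given $g_t$ as well, $\mathrm P^\perp_{V_t}A^\top u_t$ and $\mathrm P^\perp_{U_t}A\,\mathrm P^\perp_{V_t}$ are independent standard Gaussians. This closes the induction.

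Complete $\mathrm P^\perp_{V_t}A^\top u_t$ by an independent standard Gaussian on $V_t$. Call the result $\tilde\xi_t$, and put $\xi_t=\pi\tilde\xi_t$. In rounds that are not executed, draw $\xi_t$ independently. With $\lambda_t=|g_t|\cos\alpha_t/R_t$, we have
$$\mathrm P^\perp_{Q_t}A^\top u_t=\lambda_tR_te_t+\tilde\xi_t-\mathrm P_{V_t}\tilde\xi_t,$$
and therefore
$$o_t-\hat\lambda_tM-\xi_t=\pi\Big[(\lambda_t-\hat\lambda_t)R_te_t+\hat\lambda_t(\hat x_t-\mathrm P_{Q_t}x)-\mathrm P_{V_t}\tilde\xi_t\Big]. \tag{7.3}$$

With probability at least $1-Ce^{-T}$, we have $|g_t|=\sqrt{\bar m}(1+O(\zeta))$ and $|\mathrm P_{V_t}\tilde\xi_t|\le C\sqrt T$. By (7.1), both $\lambda_t$ and $\hat\lambda_t$ then equal $\sqrt{\bar m}(\cos\alpha_t+O(\zeta))/R_t$. Each term of (7.3) is thus $O(\zeta\sqrt m)=O(T)$.

Finally, $\cos^2\alpha_i/R_i^2=R_i^{-2}-R_{i-1}^{-2}$ for $i\ge1$. The sum that defines $\sigma_t^{-2}$ telescopes to $\bar m(1+O(T\zeta))/R_t^2$. ∎

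The coefficients $\hat\lambda_i$ depend on the noise, and (7.2) contains an error term. The added vector $\xi_t''$ makes the denoiser insensitive to both.

**Lemma 7.2.** *With probability at least $1-CTe^{-T}$, every computed $X_t$ satisfies*
$$|X_t-M|^2\le(1+\eta)\,w_0s\,\bar\sigma_t^2. \tag{7.4}$$

*Proof.* Fix $t$. We may assume that (7.1) and (7.2) hold up to round $t$, and that $\xi_0,\dots,\xi_t,\xi_t'$ have norm at most $2\sqrt p$. These conditions are decided before $\xi_t''$ is drawn. The input of $\mathcal D$ then has the form
$$M+\bar\sigma_t\Big(\sum_{i\le t}a_i\xi_i+a_{t+1}\xi_t'+e+\sqrt\eta\,\xi_t''\Big),\qquad|a|=1,\quad|e|\le CT^{3/2}. \tag{7.5}$$
After changing $e$ by at most one in norm, we may take $a$ in a fixed $(1/p)$-net of the unit sphere, of size at most $(3p)^{T+2}$. Since $e^{-T}R_0/2\le R_t\le R_0$, the number $\bar\sigma_t$ lies in a fixed set of size $O(T)$.

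For a fixed pair $(a,\bar\sigma)$, let $F_{a,\bar\sigma}$ be the probability that (7.4) fails on the input (7.5) with $e=0$, given $\xi_0,\dots,\xi_t,\xi_t'$. That input is exactly $M$ plus Gaussian noise of variance $(1+\eta)\bar\sigma^2$. Theorem 3.1 therefore gives $\mathbb EF_{a,\bar\sigma}\le\exp(-s^{4/5})$.

Adding $e$ shifts the mean of $\xi_t''$ by $e/\sqrt\eta$. The likelihood ratio of this shift has second moment $\exp(|e|^2/\eta)$. By Cauchy–Schwarz, the conditional probability of failure on the actual input is at most $\exp(CT^3)\sum_{a,\bar\sigma}F_{a,\bar\sigma}^{1/2}$. The expectation of this quantity is at most
$$CT(3p)^{T+2}\exp\big(CT^3-s^{4/5}/2\big)\le e^{-T}.$$
A union bound over $t$ completes the proof. ∎

*Proof of Theorem 3.2.* The conclusions of both lemmas hold with probability at least $1-CTe^{-T}\ge1-\exp(-s^{1/6})$. Note that $R_0^2=\|M\|_{\mathrm F}^2+\nu^2$. If the algorithm returns in step 1, then (7.1) bounds its error by $2e^{-T}R_0$, which is enough.

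Otherwise, put $\gamma=ws/m\le1/(1+\varepsilon)$. By (7.2), (7.4) and $w_0\le(1-10\eta)w$,
$$|X_t-M|^2\le\frac{(1+\eta)^4}{1-\eta}\,\frac{w_0s}{m}\,R_t^2\le\gamma R_t^2 .$$
Since $X_t\in Q_{t+1}$, we have $R_{t+1}^2\le\nu^2+\gamma R_t^2$. Iterating gives
$$|X_T-M|^2\le\frac{\gamma}{1-\gamma}\,\nu^2+\gamma^TR_0^2,$$
and $\gamma^T\le\exp(-s^{1/6})$.

On the same event, the logarithm in the running time of each call to $\mathcal D$ is $O(T+\log m)$. The algorithm can therefore be stopped after a number of operations polynomial in $m$. ∎

## 8 Conclusion

For wide matrices under Gaussian measurements, the ratio $(r/N)^{1/d}$ is both the statistical and the computational threshold of nonlinear matrix recovery. Up to an arbitrarily small change in this ratio, no matrix with feature rank $r$ is harder to recover or denoise than one whose columns lie in a known linear subspace with the same feature rank.

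The result has limits. The exponents in the running time and in the required number of columns are large, so the algorithm is not a practical substitute for those of [15], whose recovery guarantees remain open. The probability bound is for each fixed matrix, and the noiseless error is very small but not zero. Entry sampling is not covered, and it would require an incoherence assumption.

## A Proof for Section 6 (Denoising in small dimension)

*Proof of Lemma 6.2.* Put $z=h+\xi$ and assume that $|\xi|\le n/2$. Let $\mathcal R(y)$ be the sum of the squares of an orthonormal basis of $J$, so that $\mathcal R(h)\le n^{-6D}$. For $\varrho=1,\dots,n^2$, we look for a linear functional $\tilde{\mathbb E}$ on $\mathcal P_{4D}^n$ such that
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}p^2\ge0,\qquad\tilde{\mathbb E}\big[(\varrho-|z-y|^2)p^2\big]\ge0,\qquad\tilde{\mathbb E}\mathcal R\le2n^{-6D},$$
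for all $p$ of admissible degree. This is a semidefinite feasibility problem whose feasible set has radius at most $n^C$.

When $\varrho=\lceil|\xi|^2\rceil+1$, integration over a ball of radius $n^{-C}$ around $h$, normalized to mass one, satisfies the inequalities with an inverse polynomial margin. The ellipsoid method then finds a feasible point in polynomial time. We take the first $\varrho$ for which it succeeds, so that $\varrho\le|\xi|^2+2$, and we return $\hat h=\tilde{\mathbb E}y$.

Write $v=y-h$ and $g=\xi/\sqrt2$. The polynomial $S=2+2\langle\xi,v\rangle-|v|^2$ satisfies $\tilde{\mathbb E}[Sp^2]\ge0$. Each term in the binomial expansion of $(|v|^2+S)^{2D}$ is either a sum of squares or $S$ times a sum of squares. Nonnegative univariate polynomials are also sums of squares. Therefore
$$\big(\tilde{\mathbb E}|v|^{2D}\big)^2\le\tilde{\mathbb E}|v|^{4D}\le\tilde{\mathbb E}(2+2\langle\xi,v\rangle)^{2D}\le C\big(1+\tilde{\mathbb E}\langle g,v\rangle^{2D}\big). \tag{A.1}$$

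Let $\mathrm{He}_D$ be the monic Hermite polynomial, and define the symmetric tensor $Y$ by
$$\langle Y,v^{\otimes D}\rangle=|v|^D\,\mathrm{He}_D\big(\langle g,v\rangle/|v|\big).$$
Orthogonality of Hermite polynomials gives $\mathbb E\langle Y,F\rangle^2=D!\|F\|_{\mathrm F}^2$ for every symmetric $F$. For $C$ large, $2\,\mathrm{He}_D(t)^2+C-t^{2D}$ is a polynomial of degree $D$ in $\tau=t^2$ that is nonnegative for $\tau\ge0$. It can therefore be written as $s_0(\tau)+\tau s_1(\tau)$, where $s_0,s_1$ are sums of squares and both terms have degree at most $D$. Homogenizing with $|v|^2$ yields
$$\tilde{\mathbb E}\langle g,v\rangle^{2D}\le2\,\tilde{\mathbb E}\langle Y,v^{\otimes D}\rangle^2+C\,\tilde{\mathbb E}|v|^{2D}. \tag{A.2}$$

The symmetric tensors $F$ with $\langle F,(y-h)^{\otimes D}\rangle\in J$ form a fixed subspace of codimension at most $r_D$. Write $Y=Y'+Y''$, with $Y''$ in this subspace and $Y'$ orthogonal to it. Then $\mathbb E\|Y'\|_{\mathrm F}^2\le D!\,r_D$.

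Since $|g|\le n$, we have $\|Y\|_{\mathrm F}\le Cn^D$. By (2.2) in degree $D$, the polynomial $f=\langle Y'',v^{\otimes D}\rangle\in J$ has norm at most $Cn^{2D}$. The Cauchy–Schwarz inequality has a sum-of-squares proof, so
$$\tilde{\mathbb E}f^2\le\|f\|^2\,\tilde{\mathbb E}\mathcal R\le1,\qquad\tilde{\mathbb E}\langle Y',v^{\otimes D}\rangle^2\le\|Y'\|_{\mathrm F}^2\,\tilde{\mathbb E}|v|^{2D}.$$
Substituting into (A.2) and (A.1), and solving the resulting quadratic inequality, gives
$$\tilde{\mathbb E}|v|^{2D}\le C(1+\|Y'\|_{\mathrm F}^2).$$
For every unit vector $e$, we have $(\tilde{\mathbb E}\langle e,v\rangle)^{2D}\le\tilde{\mathbb E}\langle e,v\rangle^{2D}\le\tilde{\mathbb E}|v|^{2D}$. Hence $|\hat h-h|^2\le C(1+\|Y'\|_{\mathrm F}^2)^{1/D}$, and Jensen's inequality completes the proof. ∎
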